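\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Nested corrections for mixed accuracy\\ diagonally implicit Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed accuracy Runge--Kutta methods solve their implicit stages cheaply and correct the result using accurate evaluations of the right hand side $f$. Corrections based on one approximate inverse can diverge once the stiffness $\kappa=a_{ii}\dt L$ is large, where $L$ is the Lipschitz constant of $f$. We consider a solver whose error is at most $\eps=2^{-\beta}\le 1/200$ times the norm of its input, and which can also be called with smaller step sizes. For every contractive Lipschitz problem, in any norm, we construct nested corrections that reduce the stage residual by a factor of at least $1/(\beta\eps)$. For $\kappa\geq1$ they use at most $2\kappa^{1/\ell}$ exact evaluations of $f$, where $\ell\ge\max\{2,\beta-\log_2\beta-6\}$. Conversely, in the worst case over all dimensions, every algorithm needs at least of order $\kappa^{1/(\beta+6)}$ evaluations to bring the error below $\eps/160$ times the initial residual. The optimal exponent is therefore asymptotic to the reciprocal of the number of correct bits. A solver that is available at only one step size requires at least of order $\eps\kappa$ evaluations. For problems that are contractive in the Euclidean norm, the corrections keep the accuracy of algebraically stable DIRK methods with constants independent of $L$. They also converge locally with static matrices when the stiff directions turn smoothly, on a neighborhood whose size does not depend on the stiffness.
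\end{abstract}

\noindent{\bf Classification codes:} 65L04, 65L06, 65L20, 65H10, 65Y20.

\section{Overview}

A diagonally implicit Runge--Kutta (DIRK) method advances a stiff system
\begin{equation}\label{ODE}
y'=f(y),\qquad y(0)=y_0\in\mathbb{R}^{N_x},
\end{equation}
through a sequence of stage equations
\begin{equation}\label{stage}
y=y_{exp}+\tau f(y),\qquad \tau=a_{ii}\dt .
\end{equation}
Most of the work goes into these equations. The mixed accuracy methods of Grant \cite{Grant} solve them with an inexpensive solver, and recover accuracy from explicit, accurate evaluations of $f$. Explicit corrections lose stability at large step sizes \cite{Burnett}. Driscoll, Gottlieb, Grant, Herrera, Kakumanu, Sawicki and Stephens \cite{DGG} therefore introduced the stabilized correction
\begin{equation}\label{single}
y_{[k+1]}=y_{[k]}+\Phi\big(y_{exp}+\tau f(y_{[k]})-y_{[k]}\big),\qquad \Phi=(I-\tau J)^{-1},
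\end{equation}
whose efficiency was measured in \cite{Herrera}. Their analysis assumes that $\tau\Phi(f'-J)$ is small. Related relative conditions underlie the theory of the modified Newton method for stiff problems \cite{Alexander,DS}.

The conclusions of \cite{DGG} point out that the perturbation may itself grow with the stiffness. This happens in simple situations. Let $L$ be the Lipschitz constant of $f$. An error of size $\eps$ in $\Phi$ can produce a relative residual of size $\eps\tau L$, so \eqref{single} can diverge for any fixed $\eps$. A small rotation of the stiff directions has a similar effect. We ask whether a solver of \emph{fixed} accuracy can be corrected stably at \emph{any} stiffness, and how many accurate evaluations this takes.

We answer both questions for solvers whose error is at most $\eps=2^{-\beta}\le1/200$ times the norm of their input. If the solver can be called only with the step size $\tau$, every algorithm needs at least of order $\eps\tau L$ evaluations in the worst case (Proposition \ref{prop:single}). If it can also be called with $\tau/2,\tau/4,\dots$, the worst case cost of a fixed error reduction beyond $\eps/160$ lies between constant multiples of
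\[
(\tau L)^{1/(\beta+6)}\quad\mbox{and}\quad(\tau L)^{1/\ell},\qquad \ell\ge\max\{2,\ \beta-\log_2\beta-6\}.
\]
In other words, $k$ accurate evaluations support a step size of about $k^{\beta}/L$, up to a factor $1+o(1)$ in the exponent as $\beta\to\infty$. The upper bound holds for nonlinear contractive problems in any norm (Theorem \ref{thm:main}). The lower bound holds for randomized algorithms with unlimited use of the solver, already for symmetric linear problems of large dimension, and it also applies to computing $y(T)$ by any method (Theorem \ref{thm:lower}). Throughout, evaluations of $f$ and vector operations outside the solver are taken to be exact.

For linear problems, \eqref{single} is iterative refinement, which classically requires the product of the condition number and the unit roundoff to be small \cite{HM}. Inner GMRES iterations extend this range without a general bound on their number \cite{CH}. Rump's method \cite{Rump} extends it by building a more accurate inverse. Our notion of accuracy is the nonlinear form of Ye's inverse-equivalent accuracy \cite{Ye}. The corrections combine the resolvent identity of nonlinear semigroup theory \cite{CL} with the recursion pattern of a multigrid W-cycle \cite{Hackbusch}. The closest complexity result known to us is that of Kelner et al.\ \cite{BSLS}. They interleave gradient steps of different sizes and obtain nearly matching bounds that are exponential in the number of scales. Their objective must split over orthogonal subspaces, and they use no implicit solver. Without a solver, general linear systems require a number of products at least proportional to the condition number \cite{DEM}. Our lower bounds use the chain argument of Nemirovski and Yudin \cite{NY} with random rotations, as in \cite{WS}. The new ingredient is a very long chain that an $\eps$-accurate solver does not reveal.

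Section \ref{sec:solver} describes the solver and the effect of changing the step size. Section \ref{sec:corr} presents and analyzes the nested corrections. Section \ref{sec:static} shows that static and low precision matrices provide suitable solvers. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conc} concludes.

\section{Accuracy of the implicit solver}\label{sec:solver}

The norm is arbitrary unless we say otherwise. For a step size $\sigma\ge0$ let
\[
K_\sigma(y)=y-\sigma f(y).
\]
We call $f$ \emph{contractive} if
\begin{equation}\label{contractive}
\|z-y\|\le\|K_\sigma(z)-K_\sigma(y)\|\qquad\mbox{for all $y,z$ and $\sigma>0$.}
\end{equation}
In the Euclidean norm this is the usual condition $(z-y,f(z)-f(y))\le0$.

A \emph{correction problem} $(\sigma,y,r)$ asks for an increment $d$ with
\begin{equation}\label{correq}
K_\sigma(y+d)-K_\sigma(y)=r .
\end{equation}
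If $y$ is a guess for the stage \eqref{stage} and $r=y_{exp}-K_\tau(y)$ is its residual, then the solution $d$ of $(\tau,y,r)$ gives the exact stage value $y+d$.

To cover local as well as global assumptions, we fix a set $\Omega$ on which $f$ has Lipschitz constant $L$, a number $\rho\in(0,\infty]$, and a largest step size $\tau_{\max}$. All step sizes below are at most $\tau_{\max}$. A point $y$ is \emph{admissible for $\sigma$} if $y\in\Omega$ and $\sigma\|f(y)\|\le\rho$. We always assume $0<\eps\le1/200$.

\begin{defn}\label{def:solver}
A solver $S$ is \emph{$\eps$-accurate} if
\begin{equation}\label{accurate}
\|S_\sigma(y,r)-d\|\le\eps\|r\|\qquad\mbox{and}\qquad\|S_\sigma(y,r)\|\le\|r\|
\end{equation}
whenever $y$ is admissible for $\sigma$, $y+d\in\Omega$, and \eqref{correq} holds. It is \emph{global} if $\Omega=\mathbb{R}^{N_x}$ and $\rho=\infty$.
\end{defn}

The solver need not be linear or continuous, and we assume nothing about the residual of its output. For contractive $f$ the second inequality is only a normalization. Indeed, if the first inequality holds with $\eps/2$, then $S/(1+\eps/2)$ satisfies both.

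We say that $(\sigma,y,r)$ is \emph{in range} if
\begin{equation}\label{range}
\mathcal{B}(y,2\|r\|)\subset\Omega\qquad\mbox{and}\qquad\sigma\|f(y)\|+3\|r\|\le\rho,
\end{equation}
where $\mathcal{B}$ denotes a closed ball. This property persists when $\sigma$ or $\|r\|$ is decreased. For a global solver every problem is in range.

\subsection{Why one matrix is not enough}

Two examples show how \eqref{single} can fail. First let $f(y)=-Ly$ and replace $\Phi$ by $(1+\tau L)^{-1}+\eps$. Each correction multiplies the error by $-\eps(1+\tau L)$.

Next, in the spirit of Kreiss \cite{Kreiss}, let $J=\diag(0,-L)$ and $f(y)=OJO^Ty$, where $O$ is a rotation by the angle $\vartheta$. The symmetric matrix $\Phi^{1/2}(I-\tau OJO^T)\Phi^{1/2}$ has first diagonal entry $1+\tau L\sin^2\vartheta$. The iteration matrix of \eqref{single} therefore has an eigenvalue at most $-\tau L\sin^2\vartheta$.

In both examples the iteration diverges when $\tau L$ is large enough, even though the inverse in use is accurate in the sense of \eqref{accurate}. For the second example with small $\vartheta$, this accuracy follows from Theorem \ref{thm:static}.

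\subsection{Changing the step size}

For $0<\sigma\le\tau$ we have the resolvent identity
\begin{equation}\label{resolvent}
K_\sigma=\frac{\sigma}{\tau}K_\tau+\Big(1-\frac{\sigma}{\tau}\Big)I .
\end{equation}
It shows that passing from $\sigma$ to $\tau$ amplifies a residual by about $\tau/\sigma$, whatever the value of $L$.

\begin{lem}\label{lem:basic}
Suppose that $f$ has an $\eps$-accurate solver.
\begin{enumerate}
\item[(i)] Let $\sigma\le\tau$, let $z$ be admissible for $\sigma$, let $z'\in\Omega$, and put $\xi=\|K_\sigma(z')-K_\sigma(z)\|$. Then
\[
\|z'-z\|\le(1+\eps)\xi,\qquad\|K_\tau(z')-K_\tau(z)\|\le(2+\eps)\frac{\tau}{\sigma}\,\xi .
\]
\item[(ii)] If $(\sigma,y,r)$ is in range, then \eqref{correq} has exactly one solution with $z=y+d\in\Omega$. It satisfies $\|d\|\le(1+\eps)\|r\|$, and $z$ is admissible for $\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
The first bound in (i) follows by adding the two inequalities in \eqref{accurate}. The second follows from the first and $K_\tau=(\tau/\sigma)K_\sigma-(\tau/\sigma-1)I$.

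For existence in (ii) we may assume $r\ne0$. The maps $d\mapsto K_t(y+d)-K_t(y)$, $0\le t\le\sigma$, form a homotopy that starts at the identity. By (i), their values on the sphere $\|d\|=2\|r\|$ have norm at least $2\|r\|/(1+\eps)>\|r\|$. Homotopy invariance of the Brouwer degree gives a solution inside the sphere. The bound on $d$ follows from (i). Since $\sigma f(z)=\sigma f(y)+d-r$, condition \eqref{range} makes $z$ admissible. Uniqueness now follows from (i).
\end{proof}

We call $z$ the \emph{solution point} of the problem. The solver lets us replace a problem by one with a smaller step size and nearly the same solution point. Let $(\tau,y,r)$ be in range with solution point $z$, and for $\sigma<\tau$ set
\begin{equation}\label{transfer}
r'=\frac{\sigma}{\tau}\,r+\Big(1-\frac{\sigma}{\tau}\Big)S_\tau(y,r).
\end{equation}
Then \eqref{accurate} and \eqref{resolvent} give
\begin{equation}\label{transferbound}
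\|r'\|\le\|r\|,\qquad\|K_\sigma(z)-K_\sigma(y)-r'\|\le\Big(1-\frac{\sigma}{\tau}\Big)\eps\|r\| .
\end{equation}
In particular $(\sigma,y,r')$ is in range.

\section{Stability and accuracy of nested corrections}\label{sec:corr}

Let $\ell$ be the largest integer with $25\,\ell\,2^\ell\eps\le1$, and put
\begin{equation}\label{params}
\Gamma=2^\ell,\qquad\eta=\ell\eps .
\end{equation}
Since $\eps\le1/200$ we have $\ell\ge2$, and so
\begin{equation}\label{small}
\Gamma\eta\le\tfrac1{25},\qquad\eps\le\tfrac12\eta,\qquad\eta\le\tfrac1{100},\qquad\Gamma\eps\le\tfrac1{50}.
\end{equation}
For $\eps=2^{-\beta}$ the integer $\lfloor\beta-\log_2(25\beta)\rfloor$ satisfies the defining inequality. Hence $\beta-\log_2\beta-6\le\ell\le\beta$.

\subsection{The correction cycle}

While the problem is stiff, we never add the output of the solver to the stage value. We use it only to form the right hand side \eqref{transfer} of a less stiff problem, which we treat recursively.

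\begin{framed}
\noindent{\bf Nested correction cycle $\Cy_m(\tau,y,r)$.} The value $f(y)$ is assumed known. If $m=0$, return $S_\tau(y,r)$. Otherwise:
\begin{enumerate}
\item Set $r'=\Gamma^{-1}r+(1-\Gamma^{-1})S_\tau(y,r)$ and $v=y+\Cy_{m-1}(\tau/\Gamma,y,r')$.
\item Evaluate $f(v)$ and form the residual $r_0=r-\big(K_\tau(v)-K_\tau(y)\big)$.
\item For $i=0,\dots,\ell-1$, set $r_{i+1}=\frac12\big(r_i+S_{\tau/2^i}(v,r_i)\big)$.
\item Set $w=v+\Cy_{m-1}(\tau/\Gamma,v,r_\ell)$ and return $w-y$.
\end{enumerate}
\end{framed}

Step 1 lowers the step size all at once, while Step 3 lowers it gradually. After Step 1 the error is much smaller than the residual. The vectors $r_i$ therefore shrink geometrically, and the errors of the solver shrink with them. This allows $\Gamma$ to be almost as large as $1/\eps$.

We will prove the following statement by induction on $m$.

\begin{quote}
$(P_m)$\ \ Let $(\tau,y,r)$ be in range with $\tau L\le\Gamma^m$, and let $d=\Cy_m(\tau,y,r)$. Then $y+d$ and all points at which $f$ is evaluated lie in $\mathcal{B}(y,2\|r\|)$, and
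\[
\|K_\tau(y+d)-K_\tau(y)-r\|\le\eta\|r\| .
\]
\end{quote}

In the next two lemmas we assume $(P_{m-1})$ and consider a problem $(\tau,y,r)$ as in $(P_m)$, with solution point $z$. Note that $r_0=K_\tau(z)-K_\tau(v)$. We measure the residual and the error of $v$ together by
\[
R=\|r_0\|+\Gamma\|z-v\| .
\]

\begin{lem}\label{lem:first}
We have $R\le5\Gamma\eta\|r\|\le\frac15\|r\|$. The problem $(\tau,v,r_0)$ is in range, and $\mathcal{B}(v,2\|r_0\|)\subset\mathcal{B}(y,2\|r\|)$.
\end{lem}

\begin{proof}
Let $\sigma=\tau/\Gamma$. By \eqref{transferbound} and $(P_{m-1})$,
\[
\|K_\sigma(v)-K_\sigma(z)\|\le\eta\|r'\|+\eps\|r\|\le\tfrac32\eta\|r\| .
\]
The point $z$ is admissible for $\tau$, and hence for $\sigma$. Lemma \ref{lem:basic}(i) gives
\[
R\le(3+2\eps)\,\Gamma\cdot\tfrac32\eta\|r\|\le5\Gamma\eta\|r\| .
\]
It follows that $\|v-y\|+2\|r_0\|\le(1+\eps)\|r\|+2R\le2\|r\|$, which proves the inclusion. Finally, $\tau f(v)=\tau f(y)+(v-y)-(r-r_0)$, so
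\[
\tau\|f(v)\|+3\|r_0\|\le\tau\|f(y)\|+(2+\eps)\|r\|+4R\le\tau\|f(y)\|+3\|r\|\le\rho .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:second}
The point $w$ satisfies $\|K_\tau(w)-K_\tau(z)\|\le5\eta R$.
\end{lem}

\begin{proof}
Let $\tau_i=\tau/2^i$. By Lemma \ref{lem:first} and \eqref{transferbound}, each problem $(\tau_i,v,r_i)$ is in range. Let $z_i$ be its solution point, so that $z_0=z$. The bound \eqref{transferbound} reads
\begin{equation}\label{rung}
\|K_{\tau_{j+1}}(z_{j+1})-K_{\tau_{j+1}}(z_j)\|\le\tfrac12\eps\|r_j\| .
\end{equation}
We claim that
\begin{equation}\label{decay}
\|r_i\|\le\tfrac65\,2^{-i}R,\qquad0\le i\le\ell .
\end{equation}
Suppose this holds for all indices below $i$. Apply Lemma \ref{lem:basic}(i) to \eqref{rung} and sum over $j<i$. We obtain
\begin{align}
\|z_i-z\|&\le(1+\eps)\sum_{j<i}\tfrac35\,\eps\,2^{-j}R\le\tfrac54\eps R,\nonumber\\
\|K_\tau(z_i)-K_\tau(z)\|&\le(2+\eps)\sum_{j<i}2^{j+1}\cdot\tfrac35\,\eps\,2^{-j}R\le\tfrac52\eta R .\label{drift}
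\end{align}
By \eqref{resolvent}, $r_i=2^{-i}\big(K_\tau(z_i)-K_\tau(v)\big)+(1-2^{-i})(z_i-v)$. Since $2^i\le\Gamma$, the bounds \eqref{small} give
\[
2^i\|r_i\|\le\|K_\tau(z_i)-K_\tau(v)\|+\Gamma\|z_i-v\|\le\big(1+\tfrac52\eta+\tfrac54\Gamma\eps\big)R\le\tfrac65R .
\]
This proves \eqref{decay}, and with it \eqref{drift} for $i=\ell$.

Now $(P_{m-1})$ gives $\|K_{\tau_\ell}(w)-K_{\tau_\ell}(z_\ell)\|\le\eta\|r_\ell\|\le\frac65\eta R/\Gamma$. By Lemma \ref{lem:basic}(i), $\|K_\tau(w)-K_\tau(z_\ell)\|\le\frac52\eta R$. Adding \eqref{drift} with $i=\ell$ completes the proof.
\end{proof}

The two lemmas close the induction and give our main convergence result.

\begin{thm}\label{thm:main}
Let $S$ be an $\eps$-accurate solver with $\eps\le1/200$, and let $(\tau,y,r)$ be in range, with solution point $z$. Let $m\ge0$ be the least integer with $\tau L\le\Gamma^m$, so that
\[
2^m\le2\max\{1,\tau L\}^{1/\ell}.
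\]
Starting from $y_{[0]}=y$, define
\[
y_{[q+1]}=y_{[q]}+\Cy_m(\tau,y_{[q]},r_{[q]}),\qquad r_{[q]}=r-\big(K_\tau(y_{[q]})-K_\tau(y)\big).
\]
Then
\[
\|r_{[q]}\|\le\eta^q\|r\|,\qquad\|y_{[q]}-z\|\le(1+\eps)\eta^q\|r\| .
\]
Given $f(y)$, computing $y_{[q]}$ for $q\geq1$ takes $q2^m-1$ evaluations of $f$ and at most $q(\ell+2)2^m$ calls of the solver. Only the step sizes $\tau/2^i$, $0\le i\le\ell m$, are used.
\end{thm}

\begin{proof}
If $\tau L\le1$, then $K_\tau$ has Lipschitz constant at most $2$ on $\Omega$. The output of the solver has norm at most $\|r\|$ and residual at most $2\eps\|r\|\le\eta\|r\|$. This is $(P_0)$.

Assume $(P_{m-1})$. Lemmas \ref{lem:first} and \ref{lem:second} bound the residual of $w$ by $25\Gamma\eta^2\|r\|\le\eta\|r\|$. The two recursive calls stay in $\mathcal{B}(y,2\|r'\|)$ and $\mathcal{B}(v,2\|r_0\|)$, and both balls lie in $\mathcal{B}(y,2\|r\|)$. This proves $(P_m)$.

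To repeat the cycle we must check that the next problem is in range. The increment $d=y_{[1]}-y$ satisfies $\|d\|\le(1+\eps)(1+\eta)\|r\|$ by Lemma \ref{lem:basic}(i). Hence $\|d\|+2\|r_{[1]}\|\le2\|r\|$, and
\[
\tau\|f(y_{[1]})\|+3\|r_{[1]}\|\le\tau\|f(y)\|+\|d\|+\|r\|+4\|r_{[1]}\|\le\tau\|f(y)\|+3\|r\| .
\]
The residual bound follows by induction on $q$, and the error bound follows from Lemma \ref{lem:basic}(i).

Besides its two recursive calls, a cycle with $m\ge1$ makes one evaluation and $\ell+1$ solver calls. In total it makes $2^m-1$ evaluations and $(\ell+2)2^m-\ell-1$ solver calls. One more evaluation is needed between consecutive cycles.
\end{proof}

\begin{rmk}
For $\eps=10^{-4}$ and $\tau L=10^9$ we have $\ell=6$ and $m=5$. Two cycles use $63$ evaluations and leave an error below $3.7\cdot10^{-7}\|r\|$. By Proposition \ref{prop:single}, a solver of the same accuracy that is restricted to the step size $\tau$ needs more than $10^5$ evaluations to guarantee this error.
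\end{rmk}

\subsection{Nested corrections in a time-stepping method}

In this subsection the norm is Euclidean. Consider a DIRK method
\begin{equation}\label{DIRK}
z^{(i)}=z_n+\dt\sum_{j=1}^ia_{ij}f(z^{(j)}),\qquad z_{n+1}=z_n+\dt\sum_{i=1}^sb_if(z^{(i)}),\qquad z_0=y_0,
\end{equation}
with $a_{ii}>0$. We assume that it is algebraically stable, meaning that $b_i\ge0$ and the matrix $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is positive semidefinite. For contractive $f$ the step map $\Psi:z_n\mapsto z_{n+1}$ is then nonexpansive \cite{Crouzeix}. The three SDIRK methods of \cite{DGG} are of this type.

The corrected method computes $y^{(i)}$ and $y_n$ from the same formulas, but solves each stage by the cycles of Theorem \ref{thm:main}. It starts from the most recent stage value, or from $y_0$ in the very first stage. It stops as soon as the residual has norm at most $\delta\,\dt\,\|f(y_0)\|$.

\begin{thm}\label{thm:dirk}
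Let $f$ be contractive with Lipschitz constant $L$, and let $S$ be a global $\eps$-accurate solver. Let $0<\delta\le1$ and $T=N\dt$. There is a constant $C\geq 1$, depending only on the coefficients of the method, such that
\[
\|y_n-z_n\|\le C\delta\,T\|f(y_0)\|,\qquad0\le n\le N,
\]
and stage $i$ of each step uses at most
\[
2\max\{1,a_{ii}\dt L\}^{1/\ell}\left\lceil\frac{\log(CN/\delta)}{\log(1/\eta)}\right\rceil
\]
evaluations of $f$.
\end{thm}

\begin{proof}
Write $F=\|f(y_0)\|$. If $F=0$ no cycle is performed and there is nothing to prove. We let $C$ change from line to line.

We first recall a standard perturbation bound (compare \cite[Section IV.14]{HW}). Suppose that
\[
w^{(i)}=w+\dt\sum_{j\le i}a_{ij}f(w^{(j)})+p_i,
\]
and that $\hat w^{(i)},\hat w,\hat p_i$ satisfy the same equations. Put $\xi_i=\|K_{a_{ii}\dt}(w^{(i)})-K_{a_{ii}\dt}(\hat w^{(i)})\|$. Contractivity gives $\|w^{(i)}-\hat w^{(i)}\|\le\xi_i$, and hence $a_{ii}\dt\|f(w^{(i)})-f(\hat w^{(i)})\|\le2\xi_i$. Therefore
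\[
\xi_i\le\|w-\hat w\|+\|p_i-\hat p_i\|+2\sum_{j<i}\frac{|a_{ij}|}{a_{jj}}\,\xi_j,
\]
and induction on $i$ gives
\begin{equation}\label{BS}
\|w^{(i)}-\hat w^{(i)}\|+\dt\|f(w^{(i)})-f(\hat w^{(i)})\|\le C\Big(\|w-\hat w\|+\max_j\|p_j-\hat p_j\|\Big).
\end{equation}

By Theorem \ref{thm:main} every stage meets its stopping test. Comparing the computed step with the exact step from $y_n$ in \eqref{BS} gives $\|y_{n+1}-\Psi(y_n)\|\le C\delta\dt F$. Since $\Psi$ is nonexpansive, summation gives the error bound.

For the cost, use \eqref{BS} with $\hat w^{(i)}=\hat w=y_0$ and $\hat p_i=-\dt\sum_ja_{ij}f(y_0)$. Applied to the first exact step, it gives $\|z_1-z_0\|\le C\dt F$. Nonexpansiveness gives the same bound for every $\|z_{n+1}-z_n\|$, so $\|y_n-y_0\|\le CTF$. Applied to the computed steps, it then gives $\|y^{(i)}-y_0\|+\dt\|f(y^{(i)})\|\le CTF$ for every stage of every step. Each initial residual is thus at most $CTF$, which is $CN/\delta$ times the tolerance. Each cycle reduces the residual by the factor $\eta$ and costs $2^m$ evaluations, including the one for the stopping test.
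\end{proof}

With $\delta=N^{-p}$, the error due to the solver is $O(\dt^p)$ with a constant independent of $L$. The corrected method thus keeps any error bound of order $p$ that the exactly solved method has. No relation between $\eps$, $\dt$ and $L$ is required.

\section{Defining the solver $S$}\label{sec:static}

\subsection{Static stabilization}

Following the static approach of \cite{DGG}, we fix one matrix $J$ and take
\begin{equation}\label{static}
S_\sigma(y,r)=\Phi_\sigma r,\qquad\Phi_\sigma=(I-\sigma J)^{-1}.
\end{equation}
The cycle needs $\ell m+1$ of these matrices. If $J$ is a periodic differential operator with constant coefficients, all of them can be applied by the fast Fourier transform. We consider problems of the form
\begin{equation}\label{class}
M(y)f(y)=J\psi(y)+g(y),
\end{equation}
in which the stiffness lies in $J$, while the matrix $M(y)$ and the maps $\psi$ and $g$ vary moderately. These problems need not be contractive.

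\begin{thm}\label{thm:static}
Assume that $\|\Phi_\sigma\|\le1$ for all $\sigma>0$, and put $\theta=\eps/7$. Suppose that \eqref{class} holds on $\Omega$ and that, for $y,z\in\Omega$,
\begin{align*}
\|M(y)-I\|&\le\theta,&\|\psi(z)-\psi(y)-(z-y)\|&\le\theta\|z-y\|,\\
\|M(z)-M(y)\|&\le\Lambda\|z-y\|,&\tau_{\max}\|g(z)-g(y)\|&\le\theta\|z-y\| .
\end{align*}
Then \eqref{static} is an $\eps$-accurate solver with $\rho=\theta/\Lambda$, where $\rho=\infty$ if $\Lambda=0$.
\end{thm}

\begin{proof}
Let $y$ be admissible for $\sigma$, and let $z=y+d\in\Omega$ satisfy \eqref{correq}, so that $\sigma(f(z)-f(y))=d-r$. Write $\psi(z)-\psi(y)=d+e$, where $\|e\|\le\theta\|d\|$. Subtracting \eqref{class} at $y$ from \eqref{class} at $z$ and multiplying by $\sigma$ gives
\[
(I-\sigma J)d=r+\sigma Je+p,
\]
where
\[
p=\sigma\big(g(z)-g(y)\big)-\big(M(z)-I\big)(d-r)-\sigma\big(M(z)-M(y)\big)f(y).
\]
Since $\sigma\|f(y)\|\le\rho$, we have $\|p\|\le\theta\|r\|+3\theta\|d\|$. The identity $\sigma\Phi_\sigma J=\Phi_\sigma-I$ now gives
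\begin{equation}\label{staticerror}
d-\Phi_\sigma r=(\Phi_\sigma-I)e+\Phi_\sigma p .
\end{equation}
Therefore
\[
\|d-\Phi_\sigma r\|\le\theta\|r\|+5\theta\|d\|\le6\theta\|r\|+5\theta\|d-\Phi_\sigma r\| .
\]
Since $\theta\le1/35$, we conclude that $\|d-\Phi_\sigma r\|\le7\theta\|r\|$. The second inequality in \eqref{accurate} holds by assumption.
\end{proof}

Suppose, for instance, that $M$ and $\psi'$ have Lipschitz constant $\Lambda>0$ and equal the identity at a point $\bar y$. Let $J$ and $g$ be as in the theorem. We may then take $\Omega=\mathcal{B}(\bar y,\rho)$ with $\rho=\eps/(7\Lambda)$. The nested corrections converge at the rate $\eta$ whenever
\[
\|y-\bar y\|+2\|r\|\le\frac{\eps}{7\Lambda},\qquad\tau\|f(y)\|+3\|r\|\le\frac{\eps}{7\Lambda}.
\]
The radius $\eps/(7\Lambda)$ does not depend on $J$, and no spectral gap is needed.

This covers, locally, any smooth invertible change of variables $x=\psi(y)$ in a semilinear problem $x'=Jx+g_0(x)$ with contractive linear part and Lipschitz $g_0$. Here $M=\psi'$. To normalize at $\bar y$, put $P=\psi'(\bar y)$, replace $\psi$ by $P^{-1}\psi$ and $J$ by $P^{-1}JP$, and use the norm $\|P\cdot\|$.

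\begin{rmk}
If $M\equiv I$, the right hand side of \eqref{staticerror} has norm at most $3\theta\|d\|$, so the correction \eqref{single} with an exact $\Phi$ already reduces the error. Nesting matters when $M\neq I$, or when $\Phi$ is applied inexactly.
\end{rmk}

\subsection{Low precision}

Suppose that \eqref{static} is $\eps_1$-accurate, and that $\Phi_\sigma r$ is computed with an error of at most $\eps_2\|r\|$. Dividing the computed vector by $1+\eps_2$ gives an $(\eps_1+2\eps_2)$-accurate solver. Chopping the entries of the inverse after $j$ decimals, as in the experiments of \cite{DGG}, gives $\eps_2\le N_x10^{-j}$ in the $1$-, $2$- and $\infty$-norms. This bound does not involve the stiffness.

The factorization itself may be done in low precision if the algorithm is inverse-equivalent \cite{Ye}. Solvers based on accurate rank-revealing decompositions have this property \cite{DM}, and such decompositions are available for diagonally dominant matrices \cite[Section 3.3]{Ye}. An ordinary low precision LU factorization is \emph{not} covered in general, because its error can grow with the condition number.

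\section{The number of accurate evaluations}\label{sec:lower}

We now show that the cost in Theorem \ref{thm:main} cannot be substantially reduced. In this section the norm is Euclidean. An \emph{algorithm} is given the data of the problem and the value of $f$ at the starting point. It may call the solver as often as it likes, evaluate $f$ at adaptively chosen points, use randomness, and perform any measurable computation. Only evaluations of $f$ are counted. Errors are root mean square errors over the randomness of the algorithm. The dimension of our examples grows with the number of evaluations, as it must, since $N_x$ further evaluations determine an affine $f$.

\subsection{Hiding a chain}

Let $n\ge1$ and $\nu=10n^2$. Let $U_1,\dots,U_n$ be independent, uniformly distributed orthogonal $\nu\times\nu$ matrices, and fix a unit vector $u_0\in\mathbb{R}^\nu$. Put
\[
V_0=I,\qquad V_i=U_iV_{i-1},\qquad u_i=V_iu_0,\qquad\m{u}=(u_0,0,\dots,0)\in(\mathbb{R}^\nu)^{n+1}.
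\]
For a matrix $X$ with indices $0,\dots,n$, the bold letter $\m{X}$ denotes the block matrix with blocks $X_{ij}V_iV_j^T$. It is obtained from $X\otimes I$ by one fixed orthogonal similarity, so $X\mapsto\m{X}$ preserves products, transposes and norms. If $X$ is diagonal, then $\m{X}$ does not depend on the $U_i$.

\begin{lem}\label{lem:hide}
Let $H$ be tridiagonal and let $X$ be arbitrary. Suppose that an algorithm has access to $U_1,\dots,U_n$ only through $k<n$ products with $\m{H}$. Then its output $\m{x}$ satisfies
\[
\E\|\m{x}-\m{X}\m{u}\|^2\ge\tfrac34X_{n0}^2 .
\]
\end{lem}

\begin{proof}
The product of $\m{H}$ with $(x_0,\dots,x_n)$ is determined by the vectors $U_ix_{i-1}$ and $U_i^Tx_i$. We reveal these in two half-rounds, building for each $i$ orthonormal families $e_{i,h}$ and $e'_{i,h}$ with $U_ie_{i,h}=e'_{i,h}$.

For the $j$th product, first choose a unit vector $e_{i,2j-1}$, orthogonal to its predecessors, so that $x_{i-1}$ lies in the span of $e_{i,1},\dots,e_{i,2j-1}$. Reveal $e'_{i,2j-1}$. Then choose a unit vector $e'_{i,2j}$, orthogonal to its predecessors, so that $x_i$ lies in the span of $e'_{i,1},\dots,e'_{i,2j}$. Reveal $e_{i,2j}$. Let $\F_h$ be generated by the random seed of the algorithm and all vectors with second index at most $h$.

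Each choice depends only on what has already been revealed. By induction on $h$ and invariance of the uniform distribution, the $U_i$ are independent given $\F_h$, and each is a uniformly random isometry between the orthogonal complements of its two families. Thus
\begin{equation}\label{split}
u_i=\sum_{a\le h}(e_{i,a},u_{i-1})\,e'_{i,a}+\zeta ,
\end{equation}
where, given $\F_h$ and $U_1,\dots,U_{i-1}$, the vector $\zeta$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension $\nu-h\ge8n^2$. For any $\F_h$-measurable orthogonal projection $P$ of rank at most $n$, it follows that
\begin{equation}\label{proj}
\E\|Pu_i\|^2\le\sum_{a\le h}\E(e_{i,a},u_{i-1})^2+\frac{1}{8n}.
\end{equation}
If $a$ is even, then $(e_{i,a},u_{i-1})=(e'_{i,a},u_i)$, and $e'_{i,a}$ is $\F_{a-1}$-measurable and orthogonal to its predecessors. By \eqref{split} with $h=a-1$, the corresponding term in \eqref{proj} is at most $1/(8n^2)$.

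We claim that, for $0\le j\le k$, $j<i\le n$, and any $\F_{2j}$-measurable $P$ with $\rank P\le n$,
\[
\E\|Pu_i\|^2\le\frac{2j+1}{8n}.
\]
For $j=0$ this is \eqref{proj}. For $j\ge1$ take $h=2j$ in \eqref{proj}. The even terms sum to at most $1/(8n)$. The odd terms sum to $\E\|P'u_{i-1}\|^2$, where $P'$ projects onto the span of $e_{i,1},e_{i,3},\dots,e_{i,2j-1}$. This projection is $\F_{2j-2}$-measurable, so by induction the odd terms sum to at most $(2j-1)/(8n)$. The claim follows.

Take $j=k$, $i=n$, and let $P$ project onto the span of the last block of $\m{x}$. Then $\E\|Pu_n\|^2\le1/4$. The last block of $\m{X}\m{u}$ is $X_{n0}u_n$, so $\|\m{x}-\m{X}\m{u}\|^2\ge X_{n0}^2(1-\|Pu_n\|^2)$.
\end{proof}

By averaging, for each algorithm the bound holds for some fixed choice of $U_1,\dots,U_n$.

\subsection{A solver with one step size}

\begin{prop}\label{prop:single}
Let $\kappa=\tau L\ge3/\eps$, and suppose that the solver is available, and satisfies \eqref{accurate}, only for $\sigma=\tau$. For every algorithm with $k$ evaluations there is a stage problem with a contractive affine $f$, of Lipschitz constant at most $L$, on which the error is at least
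\[
\frac{\eps}{5}\exp\Big(-\frac{3k}{\eps\kappa}\Big)\|r\| .
\]
\end{prop}

\begin{proof}
Let $n=k+1$, and let $Z$ be the lower shift matrix. Let $G$ be diagonal with $G_{00}=G_{nn}=1/\eps$ and all other diagonal entries equal to $\kappa/3$. Put
\[
H=G^{1/2}(I-Z)G^{1/2}+(\eps^{-1}-1)I .
\]
Then $\|H\|\le\kappa$ and $x^THx\ge(\eps^{-1}-1)\|x\|^2$. Hence $f(y)=(\m{u}-\m{H}y)/\tau$ is contractive and $\|(I+\m{H})^{-1}\|\le\eps$. The solver $S_\tau=0$ therefore satisfies \eqref{accurate}.

Take $y=y_{exp}=0$. Then $r=\m{u}$, and the exact stage value is $(I+\m{H})^{-1}\m{u}$. Since $I+H=G^{1/2}(I+\eps^{-1}G^{-1}-Z)G^{1/2}$, forward substitution gives
\[
\big((I+H)^{-1}\big)_{n0}=\frac{\eps}{4}\Big(1+\frac{3}{\eps\kappa}\Big)^{-k}.
\]
The result follows from Lemma \ref{lem:hide}, because $\sqrt3/8>1/5$.
\end{proof}

\subsection{A solver with all step sizes}

We now need a long tridiagonal matrix that transmits a signal from end to end, although all its resolvents are close to those of a diagonal matrix. We obtain it by repeated subdivision, as one builds a hierarchical basis \cite{Yserentant}, but with very small interpolation weights. Each subdivision doubles the length of the chain and multiplies the stiffness by only $64/\eps$.

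\begin{lem}\label{lem:chain}
Let $m\ge0$, $q\ge1$, $n=q2^m$, $\omega=\eps/16$ and $\gamma=4/\omega$. There are a positive diagonal matrix $D$ and a matrix $B$, with $\|B-I\|\le2\omega$ and $\|B^{-1}-I\|\le2\omega$, such that $H=B^TDB$ has the following properties.
\begin{enumerate}
\item[(i)] $H$ is tridiagonal, with negative entries next to the diagonal.
\item[(ii)] $\|H\|\le\frac54\gamma^m$ and $\tr H^{-1}\le2.05\,q$.
\item[(iii)] If $\lambda_0,\dots,\lambda_n$ are the eigenvalues of $H$, then for $\mu\ge0$
\[
\big((\mu I+H)^{-1}\big)_{n0}=\omega^q\prod_{i=0}^n\Big(1+\frac{\mu}{\lambda_i}\Big)^{-1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le j\le m$ let $\mathcal{G}_j$ be the set of multiples of $2^{m-j}$ in $[0,n]$. Let $\lev(i)$ be the least $j$ with $i\in\mathcal{G}_j$. A node $i$ of level $j\ge1$ has the two \emph{parents} $i\pm2^{m-j}$, both of lower level. A node $i>0$ of level $0$ has the single parent $i-2^m$, and node $0$ has none. Define
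\[
W_{ip}=\begin{cases}\omega\,2^{\lev(p)-\lev(i)}&\mbox{if $p$ is a parent of $i$,}\\0&\mbox{otherwise,}\end{cases}
\qquad B=I-W,\qquad D_{ii}=\gamma^{\lev(i)} .
\]
The row sums of $W$ are at most $\omega$. A node has at most two children on each higher level and at most one on level $0$, so the column sums are at most $3\omega$. Thus $\|W\|\le\sqrt3\,\omega$, which gives the bounds on $B$ and $B^{-1}$. Ordering the nodes by level and then by index makes $W$ strictly triangular. Hence $\det B=1$ and $\det H=\det D$.

Let $H_j$ be the symmetric matrix of the quadratic form $\sum_{i\in\mathcal{G}_j}D_{ii}(Bx)_i^2$, so that $H_m=H$. We claim that the only nonzero off-diagonal entries of $H_j$ join neighbors $p,p'$ in $\mathcal{G}_j$, and that
\begin{equation}\label{edge}
(H_j)_{pp'}=-\gamma^j\omega\,2^{\lev(p)+\lev(p')-2j}.
\end{equation}
This is clear for $j=0$. To pass to $j+1$ we add, for the midpoint $i$ of each pair of neighbors $p,p'$, the term
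\[
\gamma^{j+1}\big(x_i-W_{ip}x_p-W_{ip'}x_{p'}\big)^2 .
\]
Its contribution to the entry $(p,p')$ is $\gamma^{j+1}\omega^22^{\lev(p)+\lev(p')-2j-2}$. Since $\gamma\omega=4$, this cancels \eqref{edge} exactly. The new entries $-\gamma^{j+1}W_{ip}$ and $-\gamma^{j+1}W_{ip'}$ have the form \eqref{edge} with $j+1$ in place of $j$. This proves the claim, and hence (i).

The product of the two new entries is $D_{ii}$ times the modulus of the cancelled entry. We start with $q$ entries of modulus $\omega$, and $D_{ii}=1$ on level $0$. Therefore
\[
\prod_{i=1}^n(-H_{i,i-1})=\omega^q\det D=\omega^q\det H .
\]
By Cramer's rule, $((\mu I+H)^{-1})_{n0}$ is this product divided by $\det(\mu I+H)$. This is (iii).

Finally, there are $q+1$ nodes on level $0$ and $q2^{j-1}$ on level $j\ge1$. So $\tr D^{-1}\le q+1+q/(\gamma-2)\le2.01\,q$. Since $\omega\le1/3200$, both $\|B\|^2$ and $\|B^{-1}\|^2$ are at most $1.01$. Now (ii) follows from $\|H\|\le\|B\|^2\gamma^m$ and $\tr H^{-1}\le\|B^{-1}\|^2\tr D^{-1}$.
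\end{proof}

Combining the two lemmas gives the converse of Theorem \ref{thm:main}.

\begin{thm}\label{thm:lower}
Let $\eps\le1/200$, $m\ge0$ and $q\ge1$. Consider affine functions $f$ with symmetric negative definite Jacobian and Lipschitz constant at most $L$, together with a global solver that is $\eps$-accurate for all step sizes.
\begin{enumerate}
\item[(a)] Let $\tau L\ge5(64/\eps)^m$. For every algorithm with at most $q2^m-1$ evaluations there is such a stage problem on which its error is at least $\frac15(\eps/27)^q\|r\|$.
\item[(b)] Let $TL\ge5(64/\eps)^m$. For every algorithm with at most $2^m-1$ evaluations there is such an initial value problem on which its error in $y(T)$ is at least $(\eps/160)\,T\|f(y_0)\|$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $H=B^TDB$ from Lemma \ref{lem:chain}, and let
\[
f(y)=\frac1\tau\big(\m{u}-4\m{H}y\big).
\]
Its Lipschitz constant is at most $5\gamma^m/\tau\le L$. It has the form \eqref{class} with
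\[
M=\m{B}^{-T},\qquad J=-\frac4\tau\m{D},\qquad\psi(y)=\m{B}y,\qquad g=\frac1\tau M\m{u}.
\]
Here $M$ and $g$ are constant and $2\omega\le\eps/7$. By Theorem \ref{thm:static}, the static solver \eqref{static} is global and $\eps$-accurate for all step sizes. It does not depend on the $U_i$, because $D$ is diagonal. The algorithm therefore learns about the $U_i$ only from products with $\m{H}$, and Lemma \ref{lem:hide} applies.

For (a) take $y=y_{exp}=0$, so that $r=\m{u}$. The exact stage value is $\m{X}\m{u}$ with $X=(I+4H)^{-1}$. Lemma \ref{lem:chain} with $\mu=1/4$ gives
\[
X_{n0}\ge\tfrac14\omega^q\exp\big(-\tfrac14\tr H^{-1}\big)\ge\tfrac14\big(\omega e^{-0.5125}\big)^q\ge\tfrac14(\eps/27)^q .
\]
The error is at least $\sqrt3/2$ times this number, which proves (a).

For (b) take $q=1$, $\tau=T$ and $y_0=0$, so that $T\|f(y_0)\|=1$. Then $y(T)=\m{X}\m{u}$ with $X=\frac14\int_0^4e^{-tH}dt$. The function $\phi(t)=(e^{-tH})_{n0}$ is nonnegative, because the off-diagonal entries of $-H$ are nonnegative. Its Laplace transform is given by Lemma \ref{lem:chain}(iii). The value and the derivative of the transform at $\mu=0$ give
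\[
\int_0^\infty\phi(t)\,dt=\omega,\qquad\int_0^\infty t\phi(t)\,dt=\omega\tr H^{-1}\le2.05\,\omega .
\]
Consequently
\[
X_{n0}=\frac14\int_0^4\phi(t)\,dt\ge\frac{\omega}{4}\Big(1-\frac{2.05}{4}\Big)\ge0.12\,\omega .
\]
The error is at least $0.12\,\omega\sqrt3/2\ge\omega/10=\eps/160$.
\end{proof}

The same count $q2^m-1$ appears in Theorems \ref{thm:main} and \ref{thm:lower}. The two results determine the dependence on the stiffness as follows.

\begin{cor}\label{cor:exponent}
Fix $\eps=2^{-\beta}\le1/200$ and $0<\delta<\eps/160$. Consider contractive problems with Lipschitz constant $L$ and a global $\eps$-accurate solver, in Euclidean spaces of all dimensions. For $\kappa\ge5$, let $k(\kappa)$ be the least number of evaluations that guarantees an error of at most $\delta\|r\|$ in a stage with $\tau L=\kappa$. Then
\[
\tfrac12(\kappa/5)^{1/(\beta+6)}\le k(\kappa)\le C_\delta\,\kappa^{1/\ell},\qquad\ell\ge\max\{2,\ \beta-\log_2\beta-6\},
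\]
where $C_\delta$ depends only on $\delta$. The same bounds hold for computing $y(T)$ with an error of at most $\delta\,T\|f(y_0)\|$ when $TL=\kappa$.
\end{cor}

\begin{proof}
For the lower bounds, apply Theorem \ref{thm:lower} with $q=1$ and the largest $m$ such that $5\cdot2^{(\beta+6)m}\le\kappa$. The upper bound for a stage follows from Theorem \ref{thm:main} and $\eta\le1/100$. For $y(T)$, use $N=\lceil16/\delta^2\rceil$ backward Euler steps. The Crandall--Liggett estimate \cite{CL} states that $\|z_N-y(T)\|\le2T\|f(y_0)\|/\sqrt N$ for contractive $f$. Theorem \ref{thm:dirk}, with $\delta/(2C)$ in place of $\delta$, bounds the remaining error and the cost.
\end{proof}

\section{Conclusions}\label{sec:conc}

A solver that is accurate to $\beta$ bits in the sense of Definition \ref{def:solver}, with $2^{-\beta}\le1/200$, can be corrected stably on contractive problems of any stiffness. The worst case number of accurate evaluations grows like a power of the stiffness whose exponent lies between $1/(\beta+6)$ and $1/\ell$, and both bounds are asymptotic to $1/\beta$. Access to smaller step sizes is essential, since without it the worst case cost is at least linear in the stiffness. The lower bound also shows that, under this accuracy assumption alone, no strategy with a fixed number of corrections can reach an error below $\eps/160$ uniformly in the stiffness.

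The cycle uses the solver at a number of step sizes that is logarithmic in the stiffness, and it makes up to $\ell+2$ solver calls per accurate evaluation. We have not measured its running time. It also remains open whether the term $\log_2\beta$ can be removed from the upper bound.

\end{document}
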